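\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\W}{\mathcal W}
\newcommand{\Out}{\mathcal O}
\newcommand{\bi}{\mathbf i}

\title{Outlier Amplification in Orthogonal Tensor Approximation\\ with the Cauchy Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cauchy loss has been proposed for orthogonal tensor approximation because it discounts large residuals. However, the resulting estimator can magnify outliers. Add at most $m$ outliers of magnitude at most $M$ to a fixed tensor of order $d$, fix the scale of the loss, and let $M\to\infty$. With the least squares, $\ell_1$ or Huber loss, a global minimizer has error $O(M)$. In this paper we show that with the Cauchy loss the worst-case error grows like $M^{\gamma}$, with an exponent that is unbounded in $m$. For rank-one approximation, $\gamma=\Theta(\log m)$ if $d=2$, and $\gamma=\exp(\Theta(\sqrt{\log m}))$ for each fixed $d\ge3$. The lower bounds hold for every fixed rank and any number of orthonormal factors; the matching upper bounds are proved for rank one only. For third-order rank-one approximation we also give an example in which a single outlier creates a local minimizer whose exponent is exponential in the dimensions. The half-quadratic alternating direction method of multipliers (HQ-ADMM) converges to a point of this size from an open set of nearby initial states.
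\end{abstract}

\section{Introduction}\label{sec:intro}

The canonical polyadic decomposition writes a tensor as a sum of rank-one terms. Fitting such a sum to data can be ill-posed, since the terms may diverge while cancelling each other \cite{SL}. This is prevented by requiring one or more factor matrices to have orthonormal columns \cite{KDS}. A best least squares approximation then exists, and its norm is at most that of the data.

The least squares loss is sensitive to outliers. For this reason Yang and Feng \cite{YF} replaced it in the orthogonal model by the Cauchy loss. They argue for its robustness from the redescending property: the derivative of the loss vanishes at infinity, which is not so for the $\ell_1$ and Huber losses. They also designed an algorithm, HQ-ADMM, and proved that for a large enough penalty parameter its iterates are bounded and converge to a stationary point.

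Both the robustness argument and the boundedness theorem are qualitative. A first quantitative statement one might hope for is that the error of the fit is at most proportional to the size of the outliers, as it is even for least squares.

In this work we show that this statement is false, and in rank one we determine how badly it fails. Suppose that at most $m$ entries of a fixed tensor of order $d$ are changed by at most $M$, with the scale of the loss fixed. Let $\gamma$ be the worst-case exponent of $M$ in the error of a global minimizer as $M\to\infty$. For rank-one approximation and fixed $d$ we prove
\begin{equation}\label{eq:main}
\gamma=\Theta(\log m)\quad(d=2),\qquad
\gamma=\exp\big(\Theta(\sqrt{\log m})\big)\quad(d\ge3).
\end{equation}
The lower bounds extend to every fixed rank and any number of orthonormal factors. They hold for every uncontaminated tensor with large enough dimensions, they use outliers that are all equal, and they apply to every global minimizer. Thus they cannot be avoided by solving the model more accurately. Stationary points, which are what HQ-ADMM is guaranteed to find, can be much larger. In the third-order rank-one case their worst-case exponent is $2^{\Theta(n_1+n_2+n_3)}$, where the $n_j$ are the dimensions, and one outlier suffices to attain this order.

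Sect.~\ref{sec:problem} defines the exponent and discusses earlier work. The outliers are constructed in Sect.~\ref{sec:lower}, and the upper bounds are proved in Sect.~\ref{sec:upper}. Sect.~\ref{sec:hq} treats the limits of HQ-ADMM, and Sect.~\ref{sec:concl} concludes.

\section{Problem Formulation and the Amplification Exponent}\label{sec:problem}

\paragraph{Notations} Tensors in $\mathbb R^{n_1\times\cdots\times n_d}$, $d\ge2$, are denoted by calligraphic letters and indexed by $\bi=(i_1,\dots,i_d)$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\mathbf 1_S$ for the indicator of a set $S$ of entries, and $x_+=\max\{x,0\}$. A mode-$j$ fiber is obtained by fixing all indices except the $j$-th. A function $h$ on a product of $d$ finite sets is \emph{additive} if
\[
h_\bi=x_1(i_1)+\cdots+x_d(i_d).
\]
Unless stated otherwise, the $x_j$ take values in $[-\infty,\infty)$.

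\paragraph{The model} Let $1\le R\le\min_jn_j$ and $1\le t\le d$. The set $\mathbb M_{R,t}$ consists of the tensors $\X=\sum_{r=1}^R\sigma_r\bigotimes_{j=1}^d\mathbf u_{j,r}$ in which all $\mathbf u_{j,r}$ are unit vectors, and $\mathbf u_{j,1},\dots,\mathbf u_{j,R}$ are orthonormal for $j>d-t$. For $R=1$ these are all the tensors of rank at most one. The model of \cite{YF} is
\begin{equation}\label{eq:model}
\min_{\X\in\mathbb M_{R,t}}\ \Phi_\delta(\A-\X):=\sum_\bi\phi_\delta(\A_\bi-\X_\bi),\qquad
\phi_\delta(x)=\frac{\delta^2}{2}\log\Big(1+\frac{x^2}{\delta^2}\Big).
\end{equation}
Minimizers exist, since $\|\X\|_F^2=\sum_r\sigma_r^2$ and the loss is coercive. Dividing $\A$ and $\X$ by $\delta$ changes none of the exponents below, so we take $\delta=1$ and drop the subscript.

Let $\A=\A_0+\Out$. The fixed tensor $\A_0$ contains the signal and any ordinary noise. The tensor $\Out$ has at most $m\ge1$ nonzero entries, and $\|\Out\|_\infty\le M$.

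\begin{definition}[Amplification exponent]
Let
\[
\gamma_{d,R,t}(m):=\sup_{n_1,\dots,n_d}\ \sup_{\A_0}\ \limsup_{M\to\infty}\ \sup_{\Out,\,\X}\ \log_M\big(1+\|\X-\A_0\|_F\big),
\]
where $\X$ ranges over the global minimizers of \eqref{eq:model} for $\A=\A_0+\Out$. For $R=1$ we write $\gamma_d(m)$.
\end{definition}

For the least squares, $\ell_1$ and Huber losses, comparison with $\X=0$ shows that every minimizer has norm $O(M)$. Their exponents are therefore at most $1$. To see why the Cauchy loss differs, consider
\begin{equation}\label{eq:cross}
\Out=\begin{pmatrix}M&0&0&0\\M&0&0&0\\M&0&0&0\\0&M&M&M\end{pmatrix},\qquad
\X^\circ=\begin{pmatrix}M&1&1&1\\M&1&1&1\\M&1&1&1\\M^2&M&M&M\end{pmatrix}.
\end{equation}
The rank-one matrix $\X^\circ$ has loss $2\log M+O(1)$, whereas ignoring three outliers costs $3\log M+O(1)$. Lemma~\ref{lem:design} will show that every rank-one minimizer has an error of at least $M^{2-o(1)}$ at the uncontaminated lower left entry.

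\begin{remark}
We compare our question with earlier work. Mizera and M\"uller \cite{MM} showed that in linear regression with a fixed design, the Cauchy estimator has the highest breakdown point among regression equivariant estimators, while the $\ell_1$ and Huber estimators can do considerably worse. Xie and Xing \cite{XX} proposed the Cauchy loss for low-rank matrices and justified it by influence functions. Shen and Xia \cite{SX} proved error bounds for tensor decomposition with the absolute and pseudo-Huber losses, under incoherence assumptions. Model \eqref{eq:model} has no incoherence constraint, so it is clear that it can spend a rank-one term on fitting an outlier. That gives exponent $1$. We are not aware of earlier results on exponents larger than $1$.

The closest construction is due to Gillis and Glineur \cite[Example 2]{GG}. They observe that the incomplete matrix $\left(\begin{smallmatrix}1&?\\0&1\end{smallmatrix}\right)$ has no best rank-one approximation. Example \eqref{eq:cross} replicates this pattern. In our setting no entry is missing, so every large fitted entry has to be paid for, and this is what limits the exponent to \eqref{eq:main}. Diagonal blocks are also used to raise the rank in \cite[Remark 3]{GG}. Forcing huge values by repeated squaring is familiar from Khachiyan's example in semidefinite programming; see \cite{PT}.
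\end{remark}

\subsection{Quantitative properties of the loss for large outliers}

Fix a sequence of values $M\to\infty$. A \emph{family} is a quantity depending on $M$ along this sequence. As in tropical geometry \cite{MS}, the \emph{degree} of a real family $x$ is
\[
\deg x:=\lim\log_M|x|\in[-\infty,\infty].
\]
Each argument below involves finitely many families, and we pass to subsequences without comment so that their degrees exist. We have $\deg(x+y)\le\max\{\deg x,\deg y\}$, with equality if the two degrees differ. Define the \emph{cost} of a family of tensors by
\[
c_\bi(\X):=\big(\deg(\X_\bi-\Out_\bi)\big)_+,\qquad c(\X):=\sum_\bi c_\bi(\X).
\]

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item If $\X$ is a family of global minimizers, then $c(\X)\le c(\X')$ for every feasible family $\X'$. In particular $c(\X)\le m$, and $\gamma_{d,R,t}(m)\le m$.
\item If $\X$ has rank at most one and finite cost, then $\bi\mapsto\deg\X_\bi$ is additive.
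\end{enumerate}
\end{lemma}

\begin{proof}
We have $0\le\phi(x)-(\log|x|)_+\le\frac12\log2$, and $\A_0$ is fixed. Hence $\Phi(\A-\X)/\log M\to c(\X)$ for every family $\X$, which gives the comparison. Taking $\X'=0$ gives $c(\X)\le m$, so $\deg\X_\bi\le\max\{c_\bi(\X),1\}\le m$.

For the second point, write $\X=\bigotimes_j\mathbf a_j$ with $\|\mathbf a_j\|_\infty=\|\X\|_\infty^{1/d}$. No entry of $\mathbf a_j$ has degree $+\infty$, so degrees add under multiplication.
\end{proof}

\section{Construction of the Outliers}\label{sec:lower}

This section proves the lower bounds. We have not tried to optimize the constants.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $d\ge2$, $R\ge1$ and $1\le t\le d$. Put $\mu=m$ if $R=1$, and $\mu=\frac12(m/R)^{1/d}$ otherwise. Assume that $\mu\ge14$ if $d=2$, and that $\mu\ge2^{240}$ if $d\ge3$. Then for all sufficiently large $n_1,\dots,n_d$ there is a set $S$ of at most $m$ entries with the following property. For every $\A_0$, every global minimizer $\X$ of \eqref{eq:model} with $\A=\A_0+M\mathbf 1_S$ satisfies
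\[
\|\X-\A_0\|_F\ge M^{H-o(1)}\quad(M\to\infty),\qquad\text{where}\quad
H\ge\begin{cases}\log_{14}\mu,&d=2,\\[2pt] 2^{\sqrt{(\log_2\mu)/60}},&d\ge3.\end{cases}
\]
\end{theorem}

The proof is completed in Sect.~\ref{sec:prooflower}. We first reduce the rank-one case to a combinatorial problem, and then solve that problem for $d=2$ and $d=3$.

\subsection{Block designs}

Partition the index set of each mode into nonempty \emph{groups}. A \emph{block} $b$ is a product of $d$ groups, one from each mode, and $|b|$ is its number of entries.

\begin{definition}
A \emph{design} consists of such partitions, an integer-valued additive function $h$ on the blocks with \emph{height} $H:=\max h\ge2$, and, for each block $b$ with $h_b\ge2$, a set $F_b$ of blocks on which $h\in\{0,1\}$. Two conditions are required.
\begin{itemize}
\item[(D1)] Let $h_b\ge 2$, let $0\le\epsilon<1$, and let $h'$ be additive on the blocks. If $h'_a=1$ for all $a\in F_b$ with $h_a=1$, and $h'_a\le\epsilon$ for all $a\in F_b$ with $h_a=0$, then $h'_b\ge(1-\epsilon)h_b$.
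\item[(D2)] Every block $a$ with $h_a\in\{0,1\}$ satisfies $|a|>\sum_{b:\,a\in F_b}|b|h_b$.
\end{itemize}
The union of the blocks with $h=1$ is denoted by $S_0$, and we put $P:=\sum_{b:\,h_b\ge2}|b|h_b$.
\end{definition}

Each $F_b$ contains a block with $h=1$, since otherwise $h'=0$ would violate (D1). Summing (D2) over these blocks gives
\begin{equation}\label{eq:PS}
P<|S_0|.
\end{equation}

\begin{lemma}\label{lem:design}
Given a design, let $\Out=M\mathbf 1_{S_0}$. The tensor $\X^\circ$ equal to $M^{h_b}$ on each block $b$ has rank one and cost $P$. If $\X$ has rank at most one and $c(\X)\le P$, then every entry of $\X$ in a block $b$ with $h_b\ge2$ has degree at least $h_b$.
\end{lemma}

\begin{proof}
The statement about $\X^\circ$ is immediate. Choose one index from each group, uniformly and independently. This selects a uniformly distributed entry $\bi(b)$ in each block $b$. By Lemma~\ref{lem:cost}, $h'_b:=\deg\X_{\bi(b)}$ is additive on the blocks.

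Fix $b$ with $h_b\ge2$ and put $\epsilon=\sum_{a\in F_b}c_{\bi(a)}(\X)$. If $\epsilon<1$, the hypotheses of (D1) hold, because $\deg(x-M)<1$ implies $\deg x=1$. Since $\Out$ vanishes on $b$, we obtain
\[
c_{\bi(b)}(\X)=(h'_b)_+\ge h_b\Big(1-\sum_{a\in F_b}c_{\bi(a)}(\X)\Big).
\]
This inequality is trivially true if $\epsilon\ge1$. Let $\bar c_a$ be the average cost of an entry of $a$. Take expectations, multiply by $|b|$, sum over $b$, and add the costs of the blocks with $h\in\{0,1\}$. The result is
\[
P\ge c(\X)\ge P+\sum_{a:\,h_a\in\{0,1\}}\Big(|a|-\sum_{b:\,a\in F_b}|b|h_b\Big)\bar c_a .
\]
By (D2), all these $\bar c_a$ vanish. Thus $\epsilon=0$ for every selection, and the claim follows.
\end{proof}

\subsection{A design for matrices}\label{sec:mat}

Let $L\ge1$. For $0\le l\le L$, let row group $l$ have size $7^{L-l}$ and column group $l$ have size $7^l$. Put $h_{(l,l')}=1+l-l'$. For $b=(l,l')$ with $k:=l-l'\ge1$, let $F_b$ consist of the blocks $(r,r)$ with $l'\le r\le l$ and the blocks $(r,r+1)$ with $l'\le r<l$.

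Under the hypotheses of (D1), all row and column values with labels from $l'$ to $l$ are finite, and
\[
h'_b=\sum_{r=l'}^{l}h'_{(r,r)}-\sum_{r=l'}^{l-1}h'_{(r,r+1)}\ge k+1-k\epsilon\ge(1-\epsilon)h_b .
\]
For (D2), note that $|b|h_b=(k+1)7^{L-k}$. A block $a$ with $h_a\in\{0,1\}$ has $|a|\ge7^L$, and for each $k$ it lies in at most $k+1$ of the sets $F_b$. Since $\sum_{k\ge1}(k+1)^27^{-k}=22/27<1$, we have a design with
\begin{equation}\label{eq:d2}
H=L+1,\qquad |S_0|=(L+1)7^L\le14^L.
\end{equation}
For $L=1$, both conditions still hold when $7$ is replaced by $3$. This is example \eqref{eq:cross}.

\subsection{A design for third-order tensors}\label{sec:ten}

In the matrix design, each new level adds $1$ to the height. With a third mode, each level can double it. Let $L\ge2$, and label the groups of the three modes by
\begin{align*}
\mathsf U&=\{2^l:1\le l\le L+1\}\cup\{3\cdot2^l:0\le l<L\},\\
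\mathsf V&=\{2^l:0\le l\le L\},\\
\mathsf W&=\{3\cdot2^l:1\le l<L\}\cup\{4\cdot2^l,\ 5\cdot2^l:0\le l<L\}.
\end{align*}
Put $h_{(u,v,w)}=1+w-u-v$, so that the outliers lie on the blocks with $u+v=w$. Up to multiplication by a power of two, these triples are
\begin{equation}\label{eq:six}
(1,2,3),\ (2,1,3);\qquad(2,2,4),\ (3,1,4);\qquad(3,2,5),\ (4,1,5),
\end{equation}
together with $(1,4,5)$. Let $G$ be the set of triples in $\mathsf U\times\mathsf V\times\mathsf W$ that are power-of-two multiples of the six triples \eqref{eq:six}. Every label occurs in some element of $G$.

\begin{lemma}[Rigidity]\label{lem:rigid}
A real-valued additive function on $\mathsf U\times\mathsf V\times\mathsf W$ that vanishes on $G$ is a multiple of $w-u-v$.
\end{lemma}

\begin{proof}
After subtracting a multiple of $w-u-v$, we may write the function as $\xi(u)+\eta(v)+\zeta(w)$ with $\eta(1)=\eta(2)$. Suppose that $\eta(2^l)=\eta(2^{l+1})$ for some $0\le l<L$. The two elements of $G$ with $w=4\cdot2^l$ give $\xi(2\cdot2^l)=\xi(3\cdot2^l)$. Those with $w=5\cdot2^l$ give $\xi(3\cdot2^l)=\xi(4\cdot2^l)$. If $l+1<L$, those with $w=3\cdot2^{l+1}$ then give $\eta(2^{l+1})=\eta(2^{l+2})$. By induction $\xi$ and $\eta$ are constant. As every $w$ occurs in $G$, the function is zero.
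\end{proof}

It remains to choose the group sizes so that the blocks with $h\ge2$ are much smaller than those of $G$. For $l\in\mathbb Z$ define
\begin{gather*}
f(2^l)=4l,\qquad f(3\cdot2^l)=4l+6,\qquad g(2^l)=3l,\\
p(3\cdot2^l)=7l+3,\qquad p(4\cdot2^l)=7l+6,\qquad p(5\cdot2^l)=7l+8.
\end{gather*}
Let $q=2^{4L+6}$ and $Q=q^{7L+1}$. Give the groups labelled $u$, $v$, $w$ the sizes $q^{f(u)}$, $q^{g(v)}$, $Qq^{-p(w)}$, which are positive integers. The block $(u,v,w)$ then has $Qq^{\kappa}$ entries, where $\kappa=f(u)+g(v)-p(w)$.

Doubling $(u,v,w)$ does not change $\kappa$. On the triples \eqref{eq:six} it takes the values $0,1,1,0,1,0$, and on $(1,4,5)$ it equals $-2$. We claim that
\begin{equation}\label{eq:small}
u+v<w\quad\Longrightarrow\quad\kappa\le-1.
\end{equation}
Scale so that $w\in\{3,4,5\}$. The functions $f$ and $g$ are increasing, so for each $v$ it suffices to check the largest $u<w-v$ of the form $2^l$ or $3\cdot2^l$. The following table covers all cases and proves \eqref{eq:small}.
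\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc|ccc|cccc}
w&3&3&3&4&4&4&5&5&5&5\\
v&2&1&\le\frac12&2&1&\le\frac12&4&2&1&\le\frac12\\\hline
u\le&\frac34&\frac32&2&\frac32&2&3&\frac34&2&3&4\\
\kappa\le&-2&-1&-2&-1&-2&-3&-4&-1&-2&-3
\end{array}
\]

For every $b$ with $h_b\ge2$, let $F_b=G\cup\{(3,2,4)\}$. The additional block has $h=0$ and $\kappa=3$. Under the hypotheses of (D1), $h'$ is finite because every label occurs in $G$. Lemma~\ref{lem:rigid} gives $h'=1+\theta(w-u-v)$ for some $\theta$, and the block $(3,2,4)$ gives $\theta\ge1-\epsilon$. Hence $h'_b=1+\theta(h_b-1)\ge(1-\epsilon)h_b$, which is (D1).

There are at most $18L^3$ blocks, and $H=5\cdot2^{L-1}-2\le3\cdot2^L$. By \eqref{eq:small},
\[
P\le54L^32^L\,Q/q<Q.
\]
Each block of $F_b$ has at least $Q$ entries, so (D2) holds. Finally, $S_0$ consists of at most $7L$ blocks with at most $Qq$ entries each. Thus we have a design with
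\begin{equation}\label{eq:d3}
H\ge2^{L+1},\qquad |S_0|\le q^{7L+3}\le2^{60L^2}.
\end{equation}
Appending modes with a single index gives such a design for every $d\ge3$.

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:prooflower}

Take $L=\lfloor\log_{14}\mu\rfloor$ in \eqref{eq:d2}, or $L=\lfloor\sqrt{(\log_2\mu)/60}\rfloor$ in \eqref{eq:d3}. This gives a design of the required height with $m_0:=|S_0|\le\mu$. Call its indices \emph{old}.

To each mode $j$ add $R-1$ disjoint \emph{new} groups $I_{j,1},\dots,I_{j,R-1}$ of size $2m_0$, and any number of further indices. Let
\[
S=S_0\cup\bigcup_{r=1}^{R-1}I_{1,r}\times\cdots\times I_{d,r}.
\]
Then $|S|=m_0+(R-1)(2m_0)^d\le m$. Consider the tensor equal to $\X^\circ$ on the old indices, to $M$ on the $R-1$ new cubes, and to zero elsewhere. Its $R$ rank-one terms have disjoint supports in every mode, so it is feasible for every $t$. Its cost is $P$. Hence every family $\X$ of global minimizers has $c(\X)\le P$.

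Choose $i_{j,r}\in I_{j,r}$ uniformly and independently, and consider the subtensor on the old and the chosen indices. An entry with at least one new index belongs to it with probability at most $1/(2m_0)$. By \eqref{eq:PS}, there is a choice for which all such entries of the subtensor have cost less than $1/2$. Fix this choice.

Let $\mathcal Z$ be the restriction of $\X$ to the old indices, and let $Z_j$ be its mode-$j$ unfolding. The mode-$j$ unfolding of $\X$ has rank at most $R$. Select from it the old rows and columns, the rows $i_{j,r}$, and the columns $(i_{l,r})_{l\ne j}$, for $1\le r<R$. The resulting submatrix is
\[
\begin{pmatrix}Z_j&B\\ C&MI+E\end{pmatrix},
\]
where all entries of $B$, $C$ and $E$ have degree less than $1/2$. For large $M$ the lower right block is invertible, and the Schur complement $Z_j-B(MI+E)^{-1}C$ has rank at most one. Moreover $B(MI+E)^{-1}C\to0$. (If $R=1$, then $Z_j$ itself has rank at most one.)

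We now truncate as in the higher-order singular value decomposition \cite{DDV}. Let $\Pi_j$ be the orthogonal projection in mode $j$ onto a leading left singular vector of $Z_j$. Then
\[
\|\mathcal Z-\Pi_1\cdots\Pi_d\mathcal Z\|_F\le\sum_{j=1}^d\|\mathcal Z-\Pi_j\mathcal Z\|_F\to0 .
\]
So $\Pi_1\cdots\Pi_d\mathcal Z$ has rank at most one and the same cost as $\mathcal Z$, which is at most $P$. By Lemma~\ref{lem:design} it has an entry of degree at least $H$, and therefore so does $\X$. Since this applies to a subsequence of any sequence of minimizers, the theorem follows. \qed

\section{Sharpness for Rank-One Approximation}\label{sec:upper}

We now show that for $R=1$ the two constructions have the best possible type of growth. Together with Theorem~\ref{th:lower}, the next two theorems prove \eqref{eq:main}. The outliers may now have arbitrary positions and signs, and unequal magnitudes.

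\begin{theorem}[Matrices]\label{th:up2}
For all $m\ge1$, $\gamma_2(m)\le3\log_2m+2$.
\end{theorem}

\begin{theorem}[Higher-order tensors]\label{th:up3}
For all $d\ge3$ and $m\ge1$,
\[
\gamma_d(m)\le12\,d^{3d+1}\exp\big(6\sqrt{d\log d\,\log m}\big).
\]
\end{theorem}

Throughout this section, $\X$ is a family of global minimizers with $R=1$. Passing to a subsequence, we assume that $\Out$ has a fixed support $S$. By Lemma~\ref{lem:cost},
\[
h_\bi:=\deg\X_\bi=x_1(i_1)+\cdots+x_d(i_d).
\]
We have to bound $H:=\max h$, and we may assume that $H>2$. Call the elements of
\[
F:=\{\bi\in S:0<h_\bi\le1\}
\]
\emph{anchors}. These are the only entries at which $\X$ can cost less than the zero tensor. Both proofs rest on the following comparison.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $y_\bi=\sum_jy_j(i_j)$, with $y_j(i)\in(-\infty,+\infty]$, satisfy $h_\bi-y_\bi\le(h_\bi)_+$ for all $\bi$. Then
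\[
\sum_{\bi:\,h_\bi>1}\min\{y_\bi,\,h_\bi-1\}\le\#\{\bi\in F:y_\bi\ne0\},
\]
and every term on the left is nonnegative.
\end{lemma}

\begin{proof}
The hypothesis gives $y_\bi\ge0$ whenever $h_\bi>0$. The family $\X'_\bi=M^{-y_\bi}\X_\bi$ has rank at most one, and its entries have degrees $h_\bi-y_\bi$. We compare costs entry by entry.
\begin{itemize}
\item If $h_\bi\le0$, both costs equal $(\deg\Out_\bi)_+$.
\item If $0<h_\bi\le1$ and $\bi\notin S$, then $c_\bi(\X')\le h_\bi=c_\bi(\X)$.
\item If $\bi\in F$, then $c_\bi(\X')\le1$, and the entry is unchanged when $y_\bi=0$.
\item If $h_\bi>1$, then $c_\bi(\X)=h_\bi$ and $c_\bi(\X')\le\max\{h_\bi-y_\bi,1\}$.
\end{itemize}
Now sum over $\bi$ and use $c(\X)\le c(\X')$.
\end{proof}

Taking $y=+\infty$ shows that $F\neq\emptyset$ and that
\begin{equation}\label{eq:C}
C(s):=\#\{\bi:h_\bi>s\}\le m\qquad(s\ge2).
\end{equation}

\subsection{Proof of Theorem \ref{th:up2}}

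Write $h_{ik}=x_i-z_k$, normalized so that $\min_kz_k=0$ and $\max_ix_i=H$. We claim that for each $v\in[0,H)$ there is an anchor $(i,k)$ with $z_k\le v<x_i$. Suppose not, and put
\[
y_{ik}=\epsilon\big(\mathbf 1_{\{x_i>v\}}-\mathbf 1_{\{z_k>v\}}\big).
\]
This is negative only where $x_i\le v<z_k$, and there $h_{ik}<0$. So Lemma~\ref{lem:exchange} applies for small $\epsilon>0$. But $y$ vanishes on $F$ and equals $\epsilon$ at an entry of degree $H$, a contradiction.

Let $N(v)$ be the number of columns $k$ that contain an anchor and satisfy $z_k\le v$. Then $N(v)\le m$, and the claim gives $N(0)\ge1$. For $v\in[0,H)$, the claim also provides a row $i$ with $v<x_i\le v+1$. Apply Lemma~\ref{lem:exchange} with $y=+\infty$ on this row and $y=0$ elsewhere. Each column with $z_k\le v-2$ contributes at least $1$ to the left side, while the anchors in the row have $v-1<z_k<v+1$. Hence
\[
N(v-2)\le N(v+1)-N(v-2).
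\]
By induction, $N(3r)\ge2^r$ for every integer $r\ge0$ with $3r-1<H$. This is impossible for $r=\lfloor\log_2m\rfloor+1$, so $H\le3\log_2m+2$. \qed

\subsection{Proof of Theorem \ref{th:up3}}

For matrices we could shrink the large entries across any cut that no anchor crosses. The substitute for tensors is the next lemma. It says that at most thresholds, the large values of an additive function can be shrunk while the small ones stay exactly fixed. It is in the spirit of the subdeterminant bounds and scale decompositions used in integer programming \cite{CGST,FT}. The \emph{logarithmic length} of $[a,b)$ is $\log(b/a)$.

\begin{lemma}[Separation of scales]\label{lem:gap}
Let $\psi$ be a real-valued additive function on a product of $d$ finite sets with $D$ elements in total. There is a finite union $E$ of intervals $[a,b)$, of total logarithmic length at most $D\log(4\sqrt d)$, with the following property. For each $s>0$ outside $E$ there is a real-valued additive $y$ such that
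\[
y_\bi=0\ \text{ if }|\psi_\bi|\le s,\qquad \tfrac13\le y_\bi/\psi_\bi\le1\ \text{ if }|\psi_\bi|>s.
\]
\end{lemma}

\begin{proof}
Write $\psi_\bi=\langle\mathbf v_\bi,\mathbf x\rangle$, where $\mathbf x\in\mathbb R^D$ and $\mathbf v_\bi\in\{0,1\}^D$ is the incidence vector of $\bi$, of norm $\sqrt d$. List these vectors by nondecreasing $|\psi_\bi|$, and retain those that are not in the span of their predecessors. Call the retained vectors $\mathbf v_1,\dots,\mathbf v_r$, where $r\le D$.

Let $\mathbf p_k$ be the orthogonal projection of $\mathbf x$ onto the span of $\mathbf v_1,\dots,\mathbf v_k$, with $\mathbf p_0=0$. Let $\eta_k$ be the distance from $\mathbf v_k$ to the span of $\mathbf v_1,\dots,\mathbf v_{k-1}$. Then $0<\eta_k\le\sqrt d$. Also $\prod_k\eta_k\ge1$, because its square is a positive integer Gram determinant. Put
\[
\omega_k=|\langle\mathbf v_k,\mathbf x\rangle|,\qquad\rho_k=2\sqrt d\,\|\mathbf p_k\|,\qquad a_k=\max\{\omega_k,\rho_{k-1}\}.
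\]
The vector $\mathbf p_k-\mathbf p_{k-1}$ is parallel to the component of $\mathbf v_k$ orthogonal to its predecessors. Therefore
\[
\eta_k\|\mathbf p_k-\mathbf p_{k-1}\|=|\langle\mathbf v_k,\mathbf x-\mathbf p_{k-1}\rangle|\le\omega_k+\rho_{k-1}/2 .
\]
Adding $\eta_k\|\mathbf p_{k-1}\|\le\rho_{k-1}/2$ gives $\rho_k\le(4\sqrt d/\eta_k)a_k$. Let $E$ be the union of the nonempty intervals $[a_k,\rho_k)$. Their total logarithmic length is at most $\sum_k\log(4\sqrt d/\eta_k)\le D\log(4\sqrt d)$.

Let $s>0$ lie outside $E$, and let $k$ be the largest index with $\omega_k\le s$, or $0$ if there is none. For $1\le l\le k$, the inequality $\rho_{l-1}\le s$ implies $a_l\le s$ and hence $\rho_l\le s$. Thus $\rho_k\le s$, so $|\langle\mathbf v_\bi,\mathbf p_k\rangle|\le s/2$ for all $\bi$. Every $\mathbf v_\bi$ with $|\psi_\bi|\le s$ lies in the span of $\mathbf v_1,\dots,\mathbf v_k$. It follows that $y_\bi=\frac23\langle\mathbf v_\bi,\mathbf x-\mathbf p_k\rangle$ has both properties.
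\end{proof}

Applied to all the indices, this lemma would lose a factor exponential in their number. We will apply it to only $O(\sqrt{\log m})$ indices in each mode.

Fix an integer $\Gamma\ge2$ and put $K=\lfloor\log m/\log\Gamma\rfloor+1$, so that $\Gamma^K>m$. In each mode $j$, list the indices that occur in anchors by nonincreasing $x_j$. There are at most $m$ of them, and their values are finite. The \emph{leader} of an index whose position lies in $[\Gamma^k,\Gamma^{k+1})$ is the index at position $\Gamma^k$. Each mode has at most $K$ leaders. Let $E$ be the set given by Lemma~\ref{lem:gap} for the restriction of $h$ to the leaders. Its logarithmic length is at most $dK\log(4\sqrt d)$.

\begin{lemma}\label{lem:decay}
If $s\ge s_0:=3d\Gamma^2$ and $s\notin E$, then $C(s)\le C(s/(2d))/\Gamma$.
\end{lemma}

\begin{proof}
Put $s'=s/(2d)$. \emph{Keep} an index of mode $j$ if it is listed and its value $x_j$ is at most $s'$ below that of its leader. \emph{Drop} all other indices.

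We first count the anchors that have a dropped index. Consider a mode-$j$ fiber containing anchors whose $j$-th index is dropped. Take the one whose $j$-th index is listed last, say at a position in $[\Gamma^k,\Gamma^{k+1})$. The fiber contains fewer than $\Gamma^{k+1}$ such anchors. The chosen anchor has positive degree, and the first $\Gamma^k$ listed indices have values exceeding that of its $j$-th index by more than $s'$. So the fiber contains at least $\Gamma^k$ entries of degree greater than $s'$. Summing over fibers and modes, at most $d\Gamma C(s')$ anchors have a dropped index.

If all indices of $\bi$ are kept, let $\bi^*$ be the tuple of their leaders. Then
\[
h_{\bi^*}-s/2\le h_\bi\le h_{\bi^*}.
\]
Let $y^*$ be the function on tuples of leaders that Lemma~\ref{lem:gap} gives at the threshold $s$. Put $y_\bi=y^*_{\bi^*}$ if all indices of $\bi$ are kept, and $y_\bi=+\infty$ otherwise. This has the form required in Lemma~\ref{lem:exchange}. It is negative only when $h_{\bi^*}<-s$, and then $h_\bi-y_\bi\le h_{\bi^*}-y^*_{\bi^*}\le0$. So that lemma applies.

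An anchor whose indices are all kept has $0<h_{\bi^*}\le1+s/2\le s$, and hence $y_\bi=0$. Every entry with $h_\bi>s$ has $y_\bi\ge s/3$ and $h_\bi-1\ge s/3$. Therefore $\frac s3\,C(s)\le d\Gamma C(s')$, and the claim follows from $s\ge3d\Gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up3}]
Choose numbers $s_1<s_2<\cdots$ in $[s_0,H)\setminus E$ greedily, each as small as possible subject to $s_{k+1}\ge2ds_k$. If $K$ of them existed, Lemma~\ref{lem:decay} and \eqref{eq:C} would give $1\le C(s_K)\le m/\Gamma^K<1$. Hence $[s_0,H)$ is covered by $E$ and fewer than $K$ intervals $[s_k,2ds_k)$. Consequently
\[
\log H\le\log(3d\Gamma^2)+K\big(d\log(4\sqrt d)+\log(2d)\big).
\]
For $d\ge3$, the last bracket is at most $\lambda:=3d\log d$. Take $\Gamma=\lfloor\exp\sqrt{\lambda\log m}\rfloor+1$, so that $\sqrt{\lambda\log m}\le\log\Gamma\le\sqrt{\lambda\log m}+\log2$. Then
\[
\log H\le\log(12d)+\lambda+3\sqrt{\lambda\log m},
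\]
which implies the stated bound.
\end{proof}

\section{Limit Points of HQ-ADMM}\label{sec:hq}

In this section $R=1$. We ask how large the limit in the convergence theorem of \cite{YF} can be. A state of HQ-ADMM is a tuple $(\sigma,\mathbf u_1,\dots,\mathbf u_d,\T,\Y,\W)$ with unit vectors $\mathbf u_j$ and positive weights $\W$. It represents the tensor $\X=\sigma\mathcal U$, where $\mathcal U=\bigotimes_j\mathbf u_j$. An iteration first replaces each $\mathbf u_j$ in turn by the normalization of
\[
\sigma\nabla_{\mathbf u_j}\langle\Y+\tau\T,\mathcal U\rangle+\alpha\mathbf u_j.
\]
It then performs the following updates in order, with entrywise arithmetic:
\[
\T\leftarrow\frac{\W\A-\Y+\tau\sigma\mathcal U}{\W+\tau},\quad
\Y\leftarrow\Y-\tau(\sigma\mathcal U-\T),\quad
\sigma\leftarrow\frac{\langle\Y+\tau\T,\mathcal U\rangle}{\tau},\quad
\W\leftarrow\frac1{1+(\T-\A)^2}.
\]

Let $\tau\ge\sqrt{10}$ and $\alpha>0$. We use two results of Yang and Feng. First, $\X^k$ converges to a stationary point of \eqref{eq:model} \cite[Theorems 4.1 and 4.2]{YF}. Second, for $k\ge3$,
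\begin{equation}\label{eq:lyap}
V^k:=\Phi(\A-\X^k)+\frac{\tau-1}2\|\X^k-\T^k\|_F^2+\frac2\tau\|\T^k-\T^{k-1}\|_F^2\le\tilde L^{2,1};
\end{equation}
see \cite[Lemmas 2.1 and 4.2, and the proof of Theorem 4.3]{YF}. Here $\tilde L^{2,1}$ is their proximal augmented Lagrangian. It is a continuous function of the states at iterations $1$ and $2$, and it equals $\Phi(\A-\X)$ at a fixed point.

\begin{theorem}[Size of stationary points]\label{th:statup}
Let $R=1$, $N=\prod_jn_j$ and $D=\sum_jn_j$. Every stationary point of \eqref{eq:model} with $\delta=1$ satisfies
\[
\|\X\|_\infty\le\big(8N(1+\|\A\|_\infty)\big)^{(4\sqrt d)^D}.
\]
\end{theorem}

\begin{theorem}[A single outlier]\label{th:statlow}
Let $R=1$, $L\ge2$, $\tau\ge\sqrt{10}$ and $\alpha>0$. There are a constant tensor $\A_0$ of size $(2L+1)\times(L+1)\times(3L-1)$ and an entry $\bi_0$ such that the following holds for all large $M$. For $\A=\A_0+M\mathbf 1_{\{\bi_0\}}$, problem \eqref{eq:model} has a local minimizer with
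\[
\|\X\|_\infty\ge M^{2^L}.
\]
Moreover, from a nonempty open set of initial states near this minimizer, HQ-ADMM converges to a tensor that satisfies the same inequality.
\end{theorem}

In this example $D=6L+1$, so the exponent in Theorem~\ref{th:statup} must be exponential in $D$. The initial states in Theorem~\ref{th:statlow} are themselves large, and we make no claim about random initializations.

\subsection{Proof of Theorem \ref{th:statup}}

Let $\X\ne0$ be stationary. Its support is a product set, on which $\psi_\bi=\log|\X_\bi|$ is additive. For a real-valued additive $y$, the curve $\theta\mapsto(\exp(\theta y_\bi)\X_\bi)_\bi$ comes from a smooth curve of feasible factors. Hence
\begin{equation}\label{eq:stat}
\sum_\bi y_\bi\,\X_\bi\,\phi'(\X_\bi-\A_\bi)=0 .
\end{equation}
Put $s_0=\log(8N(1+\|\A\|_\infty))$. The half-open intervals of Lemma~\ref{lem:gap} cannot cover the closed interval $[s_0,(4\sqrt d)^Ds_0]$. Choose an uncovered $s$ in it, and the corresponding $y$.

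If $|\psi_\bi|\le s$, the term in \eqref{eq:stat} is zero. If $\psi_\bi<-s$, then $|\phi'|\le\frac12$ bounds its absolute value by $\frac12s\exp(-s)\le s/(16N)$. If $\psi_\bi>s$, then $|\X_\bi|\ge8(1+|\A_\bi|)$, so $\X_\bi\phi'(\X_\bi-\A_\bi)\ge\frac12$ and the term is at least $s/6$. One entry of the last kind would make the sum positive. Hence $\|\X\|_\infty\le\exp(s)$. \qed

\subsection{Proof of Theorem \ref{th:statlow}}

Index the three modes by the sets $\mathsf U,\mathsf V,\mathsf W$ of Sect.~\ref{sec:ten}, now with one index per label. Let $N$ be the number of entries, let $\nu_\bi=w-u-v$ for $\bi=(u,v,w)$, and let $\bi_0=(2,1,4)$. Since $\nu_{\bi_0}=1$, Lemma~\ref{lem:rigid} shows that
\[
|y|:=\max\{|y_\bi|:\bi\in G\cup\{\bi_0\}\}
\]
is a norm on the real-valued additive functions. Choose $c_L$ with $\|y\|_\infty\le c_L|y|$, and let all entries of $\A_0$ equal $\beta:=2\exp(Nc_L+2)$. Define
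\[
\X(y)_\bi=\beta(1+M/\beta)^{\nu_\bi}\exp(y_\bi),\qquad\mathbb B=\{\X(y):|y|\le1\}.
\]
The map $y\mapsto\X(y)$ is a homeomorphism onto the positive rank-one tensors, so $\mathbb B$ is a compact neighborhood of $\X(0)$ in the feasible set. As $\max\nu=5\cdot2^{L-1}-3>2^L$, every element of $\mathbb B$ satisfies $\|\X\|_\infty\ge M^{2^L}$ for large $M$.

The tensor $\X(0)$ agrees with $\A$ at $\bi_0$ and wherever $\nu_\bi=0$. Replace it by $\X(y)$ with $|y|=1$. The loss at these entries does not decrease, and at one of them it rises by at least $\log(\beta/2)$. At an entry with $\nu_\bi<0$ it changes by $o(1)$. At an entry other than $\bi_0$ with $\nu_\bi>0$ it changes by $y_\bi+o(1)$. These estimates are uniform in $y$, so the total change is at least $\log(\beta/2)-Nc_L-o(1)>0$. Thus for large $M$, the minimum $\Phi^*$ of the objective over $\mathbb B$ is attained only in the interior of $\mathbb B$. This gives the local minimizer.

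Fix such an $M$. Given any minimizer $\X$ over $\mathbb B$, set $\T=\X$, $\W=1/(1+(\X-\A)^2)$ and $\Y=-\W(\X-\A)$. Since $\sigma\neq0$, local optimality gives $\nabla_{\mathbf u_j}\langle\Y,\mathcal U\rangle=0$ for every $j$. The vectors to be normalized are therefore $(\tau\sigma^2+\alpha)\mathbf u_j\ne0$. It follows that this state is a fixed point and that the iteration is continuous near it.

We claim that there is an $\epsilon>0$ such that, in any run and for any $k\ge3$,
\[
\X^k\in\mathbb B\ \text{ and }\ V^k\le\Phi^*+\epsilon\quad\Longrightarrow\quad\X^{k+1}\in\mathbb B .
\]
Otherwise take counterexamples with $\epsilon\to0$. Along a subsequence the factors of $\X^k$ converge, and $\X^k$, $\T^k$ and $\T^{k-1}$ tend to the same minimizer over $\mathbb B$. The updates give $\Y^k=-\W^{k-1}(\T^k-\A)$, so the states tend to one of the fixed points just described. By continuity $\X^{k+1}$ tends to an interior point of $\mathbb B$, a contradiction.

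For all initial states close enough to one of these fixed points, $\X^3\in\mathbb B$ and $\tilde L^{2,1}\le\Phi^*+\epsilon$. By \eqref{eq:lyap} and the claim, all later iterates lie in $\mathbb B$, and so does their limit. \qed

\section{Conclusions}\label{sec:concl}

Under the Cauchy loss, a few enormous residuals can cost less than many large ones. The orthogonal tensor model can therefore prefer a fit whose error is an arbitrarily high power of the outliers. For rank one, the worst-case power is of order $\log m$ for matrices and is $\exp(\Theta(\sqrt{\log m}))$ for tensors of any fixed higher order. The limits of HQ-ADMM can be larger still. An error bound for \eqref{eq:model} that is linear in the size of the outliers must thus restrict the outliers, constrain the fit, or let the scale of the loss depend on the data. For $R\ge2$ we have proved the lower bounds of Theorem~\ref{th:lower}, but only the upper bound $m$ of Lemma~\ref{lem:cost}. Whether \eqref{eq:main} holds for every fixed rank remains open.

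\end{document}
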